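# One Rung at a Time: First-Order Regret and a Star-Number Characterization for Offline-Oracle Efficient Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a reduction from contextual bandits to offline regression whose regret scales with the loss of the optimal policy rather than with the horizon. Over $T$ rounds it makes $O(\log^2T)$ oracle calls and has regret $\tilde O(\sqrt{sL_T\log|\mathcal F|}+s\log|\mathcal F|)$. Here $L_T$, which need not be known, is at most the optimal policy's expected total loss and at most its expected total reward. The parameter $s$ is a star number of the per-context reward class. This guarantee is impossible for rules that act on the latest fit alone, such as FALCON and OE2D. With unstructured actions, it is optimal up to logarithms around every instance.

To handle large action spaces, we prove a Kiefer–Wolfowitz theorem for arbitrary function classes. It shows that the star number characterizes the Decision-Offline Estimation Coefficient (DOEC) over subsets of actions. For symmetric convex classes, it also characterizes the minimax regret. These results address three open questions of Qin and Zhang (2026).

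## 1 Introduction and Related Work

In a contextual bandit problem, a learner repeatedly sees a context, picks an action, and observes the reward of that action. A standard way to use a rich reward class $\mathcal F$ is to reduce the problem to regression. Reductions to *online* regression (Foster and Rakhlin, 2020) need a predictor that is updated every round and stays accurate on adaptively chosen data. Reductions to *offline* regression (Simchi-Levi and Xu, 2022; Xu and Zeevi, 2020) need only supervised learning, often with very few fits.

Qin and Zhang (2026) unified the offline reductions. Their algorithm OE2D turns the latest fit into an exploration distribution at each context. Its regret is controlled by a complexity measure, the DOEC, which they bound by a sequential extrapolation coefficient ($\varepsilon$-SEC). They leave open three questions about how far this approach reaches.

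- **Can offline oracles give first-order regret?** With an online oracle, regret can scale with the square root of the optimal policy's loss (Foster and Krishnamurthy, 2021). FALCON and OE2D pay $\sqrt T$ even when that loss is zero.
- **What structure makes the DOEC small?** They suggest the value function star number as a candidate.
- **Does a large DOEC force large regret?**

Our contributions are as follows.

- **First-order regret from offline regression (Theorem 1).** Our algorithm, LADDER, attains the bound in the abstract. To our knowledge, this is new even for two actions. It also covers per-context generalized linear rewards, bounded Eluder dimension, and smoothed regret.
- **A barrier for the existing template (Proposition 1).** Every rule that acts on the latest fit alone can suffer regret $\tilde\Omega(\sqrt T)$ at zero optimal loss, if it refits polylogarithmically often. Changing the objective of OE2D therefore cannot settle the first question.
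- **A characterization of the DOEC (Theorems 2 and 3).** Over subsets of actions, the optimal design value equals a star number up to constants. The same number governs the DOEC up to one logarithm, and it can be exponentially smaller than the $\varepsilon$-SEC.
- **Matching lower bounds (Theorem 4).** The dependence on $L_T$ is necessary around every instance with unstructured actions. The dependence on the star number is necessary for every symmetric convex class. For general classes, a large DOEC does not force any regret.

Appendix A discusses further related work and the origins of our tools.

## 2 Preliminaries

**Basic Notations.** We write $\Delta(B)$ for the distributions on $B$, and $p(h)=\mathbb E_{a\sim p}h(a)$. The symbol $\lesssim$ hides absolute constants only. For $y,z\in[0,1]$, let
$$\omega(y)=\min\{y,1-y\},\qquad H(y,z)=(\sqrt y-\sqrt z)^2+(\sqrt{1-y}-\sqrt{1-z})^2 .$$

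**Basic Assumptions.** There are $T\ge2$ rounds, and contexts are i.i.d. The action set $\mathcal A$ is finite, of arbitrary size, and may depend on the context. Rewards lie in $[0,1]$ and have mean $f^*(x,a)$. For each $x$, the learner knows a class $\mathcal G_x\subseteq[0,1]^{\mathcal A}$ that contains $f^*(x,\cdot)$ and every oracle output at $x$. The usual choice is $\mathcal G_x=\{f(x,\cdot):f\in\mathcal F\}$. Per-context choices are assumed to be made measurably.

**Main Performance Measure: Regret.** Let $\rho(x)=\max_af^*(x,a)$ and $\mathrm{Reg}(a\mid x)=\rho(x)-f^*(x,a)$. We bound $\mathrm{Regret}(T)=\mathbb E\sum_{t\le T}\mathrm{Reg}(a_t\mid x_t)$ in terms of
$$\ell(x)=\omega(\rho(x)),\qquad L_T=T\,\mathbb E\,\ell(x).$$
Thus $L_T$ is small when the best action at each context almost always succeeds or almost always fails. For binary rewards, it is within a factor of two of the total variance of the optimal actions.

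**Regression Oracle.** Given $n\le T$ i.i.d. samples collected by a fixed policy $\pi$, the oracle returns $\hat f$ with
$$\mathbb E\big[\mathbb E_{x,\,a\sim\pi(\cdot\mid x)}H(\hat f(x,a),f^*(x,a))\big]\le\beta/n,\tag{1}$$
where $\beta\ge1$ is known and may depend on $T$. For a finite class $\mathcal F\ni f^*$, minimizing the logarithmic loss gives $\beta=2\ln(e|\mathcal F|)$ (Appendix B.1).

**Coverage and DOEC.** For $B\subseteq\mathcal A$ and $\varepsilon>0$, the quantities of Qin and Zhang (2026), with point masses on $B$ as benchmarks, are
$$\mathrm{Cov}_\varepsilon(p,a)=\sup_{h\in\mathcal G-\mathcal G}\frac{h(a)^2}{\varepsilon+p(h^2)},\qquad \mathcal V^*_\varepsilon(\mathcal G,B)=\min_{p\in\Delta(B)}\max_{a\in B}\mathrm{Cov}_\varepsilon(p,a),$$
$$\mathsf{doec}_{\gamma,\varepsilon}(\mathcal G,B)=\sup_{\hat g\in\mathcal G}\min_{p\in\Delta(B)}\max_{a\in B}\Big[\hat g(a)-p(\hat g)+\tfrac1\gamma\mathrm{Cov}_\varepsilon(p,a)\Big].$$
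The quantity $\mathcal V^*_\varepsilon$ is the F-design value of Agarwal et al. (2024).

**Definition 1 (Star number).** Actions $a_1,\dots,a_m$ form an *$\alpha$-star* if there are $h_1,\dots,h_m\in\mathcal G-\mathcal G$ with
$$h_i(a_i)^2>\max\Big\{\alpha^2,\ \sum_{j\ne i}h_i(a_j)^2\Big\}\quad\text{for all }i.$$
Let $s_\alpha(\mathcal G)$ be the largest size of an $\alpha$-star, and let $\bar s_\varepsilon(\mathcal G)=\inf_{\alpha>0}\max\{s_\alpha(\mathcal G),\alpha^2/\varepsilon\}$.

This adapts the value function star number of Foster et al. (2020). We use differences of arbitrary pairs, and each witness has its own scale.

**Definition 2 (Design).** A *$(D,\alpha)$-design on $B$* is a distribution $p\in\Delta(B)$ with $h(a)^2\le\max\{\alpha^2,D\,p(h^2)\}$ for all $a\in B$ and $h\in\mathcal G-\mathcal G$.

**Running Examples.**

1. With $K$ unstructured actions, $s_\alpha\le K$.
2. For generalized linear rewards in dimension $d$, where the link's slopes have ratio at most $\kappa$, we have $s_\alpha\le(1+\kappa^2)d$ (Appendix B.4).
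3. In $h$-smoothed regret, the benchmark at each context is the best distribution with density at most $1/h$ relative to a known distribution $\mu$.

## 3 The LADDER contextual bandit algorithm and its guarantees

**Why the Latest Fit Is Not Enough.** Call an algorithm *$Q$-scheduled* if it changes its policy only at $Q<T$ predetermined times. Call it *memoryless* if, in addition, its action distribution at $x$ is a predetermined function of the epoch, of $x$, and of the latest fit $\hat f(x,\cdot)$. FALCON and OE2D are memoryless.

**Proposition 1.** The following hold on instances with two actions and $L_T=0$.

(a) There is a class of size $O(T)$ on which every memoryless $Q$-scheduled algorithm has regret at least $\frac14\sqrt{T/(Q+1)}$, for some $f^*$ and some exact empirical risk minimizer.

(b) Every $Q$-scheduled algorithm has regret at least $(T^{1/(Q+1)}-1)/8$ on some instance with $|\mathcal F|=2$.

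The mechanism behind (a) is as follows. If a bad action is rarely played, the oracle can cheaply declare it good on some contexts. A memoryless learner then trusts this claim for a whole epoch.

**The Algorithm.** LADDER keeps an incumbent action at each context and tests challengers against it. Challengers start with a probability proportional to the incumbent's estimated loss. That probability only doubles from one fit to the next. Consequently, the cost of acting on a false claim is comparable to the regression error needed to make the claim.

> **Algorithm 1: LADDER**
>
> **Input:** $T$, $\beta$, $\alpha\ge1/T$, $D\ge1$. Let $\eta_0$ be a small absolute constant, $J=\lceil\log_2(T^2/\eta_0)\rceil$, and $Z=DJ\beta$. Let $\pi_1$ be any deterministic policy.
>
> **For** phases $k=1,2,\dots$, with $n=2^{k-1}$:
>
> 1. **Audit.** Play $\pi_k$ for $n$ rounds and fit $\hat f_0$ on them. Set $u(x)=\min\{1,\ 8(1-\hat f_0(x,\pi_k(x)))+1/T\}$.
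> 2. **Tune.** Play $\pi_k$ for $n$ more rounds. Let $S$ be the sum of $\omega(\hat f_0(x_t,\pi_k(x_t)))$ over them, and set $\eta=\eta_0\sqrt{Z/(Z+S)}$.
> 3. **Climb.** Set $B_1(x)=\mathcal A$. For rungs $j=1,\dots,J$:
>    - Let $w_j(x)=2^j\eta u(x)$. Call $x$ *active* if $w_j(x)\le1$ and $x$ has not aborted in this phase.
>    - Play $n$ rounds. At an active $x$, with probability $w_j(x)$, sample from a $(D,\alpha)$-design $p_j$ on $B_j(x)$. In all other cases play $\pi_k(x)$. Fit $\hat f_j$ on these rounds.
>    - At an active $x$, let $\hat\rho_j=\max_{a\in B_j(x)}\hat f_j(x,a)$. If $1-\hat\rho_j>u(x)+2^{-j}$, then $x$ *aborts*. Otherwise set $B_{j+1}(x)=\{a\in B_j(x):\hat f_j(x,a)\ge(1-2^{-j})\hat\rho_j\}$.
> 4. **Replace.** If $x$ aborted, set $\pi_{k+1}(x)=\pi_k(x)$. Otherwise let $\pi_{k+1}(x)$ be any action in its last set.

The per-context objects are computed from the stored fits when a context arrives. This takes $O(\log^2T)$ designs per round.

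**Theorem 1.** Let $\alpha\ge1/T$ and $s\ge1$, and suppose $s_\alpha(\mathcal G_x)\le s$ for all $x$. With $D=32s$ and the designs of Theorem 2, LADDER makes $O(\log^2T)$ oracle calls, and
$$\mathrm{Regret}(T)\lesssim\sqrt{s\beta L_T}\,\log T+s\beta\log^3T+T\alpha .$$

For finite $\mathcal F$, this gives regret $\tilde O(\sqrt{sL_T\log|\mathcal F|}+s\log|\mathcal F|)$ in the running examples, with $s=K$, $\kappa^2d$ and $1/h$ respectively. In the third example, $L_T$ refers to the smoothed benchmark (Appendix B.4). By Proposition 2 below, $s$ can also be replaced by the $\varepsilon$-SEC, which Qin and Zhang bound by the Eluder dimension up to logarithms.

When $L_T=0$, the regret in these examples is polylogarithmic in $T$. Proposition 1(b) shows that a scheduled algorithm needs $\Omega(\log T/\log\log T)$ fits to achieve this.

**Proof Idea of Theorem 1.** We adopt the per-context viewpoint of Qin and Zhang. The main step is a deterministic inequality that holds however the oracle distributes its errors.

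**Lemma 1 (Every context).** Fix a phase and a context $x$, with incumbent $\bar a=\pi_k(x)$. Suppose $\eta\le1/2$ and $2^J\eta u(x)\ge1$. Define
$$e_0=H(\hat f_0(x,\bar a),f^*(x,\bar a)),\qquad e_j=w_j\,\mathbb E_{a\sim p_j}H(\hat f_j(x,a),f^*(x,a)),$$
with $e_j=0$ on inactive rungs. Then $\mathrm{Reg}(\pi_{k+1}(x)\mid x)$, and $w_j\,\mathbb E_{a\sim p_j}\mathrm{Reg}(a\mid x)$ for every active rung $j$, are each at most
$$C_0\Big[\eta\big(\ell(x)+\mathrm{Reg}(\bar a\mid x)\big)+e_0+\alpha+\frac D\eta\sum_{j\ge1}e_j\Big],\tag{2}$$
where $C_0\ge1$ is an absolute constant.

We take $\eta_0=1/(16C_0)$. After averaging over $x$, the incumbent's regret contracts from one phase to the next, and step 2 balances the first and last terms of (2). Appendix B gives the proofs.

## 4 Finding Exploration Strategies: the Star Number Characterizes the DOEC

Kiefer and Wolfowitz (1960) showed that a $d$-dimensional linear class has a $(d,0)$-design. The star number plays the role of $d$ for every class.

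**Theorem 2 (Nonlinear Kiefer–Wolfowitz).** If $s_\alpha(\mathcal G)\le s$, then every nonempty $B\subseteq\mathcal A$ has a $(4s,\alpha)$-design. A $(32s,\alpha)$-design can be found in $O(\log(2|B|))$ passes over $B$, each checking the inequality of Definition 2 once per action.

The converse holds as well.

**Theorem 3.** For every class $\mathcal G$ with at least two elements and every $\varepsilon>0$,
$$\tfrac19\,\bar s_\varepsilon\le\max_B\mathcal V^*_\varepsilon(\mathcal G,B)=\lim_{\gamma\to0}\max_B\gamma\,\mathsf{doec}_{\gamma,\varepsilon}(\mathcal G,B)\le4\,\bar s_\varepsilon .$$
Moreover, for all $\gamma>0$ and all $B$,
$$\mathsf{doec}_{\gamma,\varepsilon}(\mathcal G,B)\lesssim\frac{\bar s_\varepsilon}{\gamma}\log\Big(2+\frac\gamma{\bar s_\varepsilon}\Big).$$

OE2D obtains $\sqrt T$ regret from bounds of the form $\mathsf{doec}_{\gamma,\varepsilon}\le D/\gamma$. Up to a logarithm, $\bar s_\varepsilon$ is the smallest $D$ that works for all $\gamma$ and all sets of available actions.

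**Proposition 2.** Let
$$\mathsf{SEC}_\varepsilon=\sup_{N,\,a_1,\dots,a_N}\ \sum_{i\le N}\ \sup_{h\in\mathcal G-\mathcal G}\frac{h(a_i)^2}{N\varepsilon+\sum_{j\le i}h(a_j)^2}$$
be the $\varepsilon$-SEC for point masses. Then $\bar s_\varepsilon\le3\,\mathsf{SEC}_\varepsilon+1$. For each $K\ge2$, there is a class with $\bar s_\varepsilon\lesssim\log K$ and $\mathsf{SEC}_\varepsilon\ge K/2$ for all $\varepsilon\le1/K$.

The use of pairs in Definition 1 is necessary. The thresholds $g_i(a)=\mathbf 1\{a\ge i\}$ on $[K]$ have star number at most two around each fixed member. Their differences isolate single actions, so $\bar s_\varepsilon\gtrsim\min\{K,1/\varepsilon\}$.

## 5 Connecting the Guarantees to Information-Theoretic Limits

The next bounds use Bernoulli rewards. They apply to all algorithms, including those that know $\mathcal F$ and have unlimited computation.

**Theorem 4.** Let $b\ge1$ be an integer.

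(a) *Every instance.* Take any context distribution and any reward function $f_0$ on $K\ge2$ actions with $L_T\ge Kb$. Append to each context an independent uniform tag from a suitable finite set, which $f_0$ ignores. There is a class $\mathcal F\ni f_0$ with $\log|\mathcal F|\lesssim b\log T$ such that every algorithm has regret
$$\gtrsim\sqrt{KbL_T/\log T}$$
on some member. Every member has $L_T$ at most $3/2$ times that of $f_0$.

(b) *Every symmetric convex class.* Let $\mathcal G$ be convex and closed under $g\mapsto1-g$, and suppose $\bar s=\bar s_{b/T}(\mathcal G)\ge64$. There are a set $B\subseteq\mathcal A$ of available actions, a context distribution, and a class $\mathcal F$ with per-context rewards in $\mathcal G$ and $\log|\mathcal F|\lesssim b\log T$, such that every algorithm has regret $\gtrsim\sqrt{\bar s\,bT}$ on some member.

Theorem 1 matches both bounds up to powers of $\log T$. For (b), choose $\alpha$ nearly attaining the infimum that defines $\bar s$, and use $\bar s\le T/b$.

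By (a), once $\mathcal F$ is measured only by its size, no further property of an instance, such as large gaps, improves on $L_T$. By (b) and Theorem 3, the DOEC over subsets of actions is an information-theoretic obstacle for symmetric convex classes. Some condition on the class is needed: for thresholds, $\bar s_\varepsilon$ is large, yet the largest available action is always optimal.

## 6 Conclusion

Offline regression supports first-order regret, provided that the learner tests each fit's recommendations before relying on them. The star number measures what this costs in a large action space.

Some limitations remain. LADDER uses $O(\log^2T)$ fits where OE2D uses $O(\log T)$, and we do not determine the optimal number. It also does not exploit informative suboptimal actions, which can make the DOEC of one fixed action set much smaller than its maximum over subsets. Finally, checking a design requires an optimization over pairs of functions. Qin and Zhang show that such problems are NP-hard for general succinct classes. In our running examples, uniform or classical optimal designs suffice.

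## A Additional Related Work

**First-Order Regret.** Agarwal et al. (2017) asked for first-order bounds in contextual bandits. Allen-Zhu et al. (2018) obtained them by enumerating policies, and Foster and Krishnamurthy (2021) obtained them from online log-loss regression. The preprint arXiv:2612.34157 treats large action spaces, to our knowledge also through online regression. The preprint arXiv:2612.44162 treats the agnostic problem with a cost-sensitive classification oracle.

**Star Numbers and Design.** Hanneke and Yang (2015) related the star number to the disagreement coefficient. Foster et al. (2020) gave a real-valued version, and Foster et al. (2021) bounded the online Decision-Estimation Coefficient by its square. The general design bounds of Agarwal et al. (2024) and Qin and Zhang (2026) use Eluder-type quantities.

**Tools.** Elimination with optimal designs is standard for linear bandits (Lattimore and Szepesvári, 2020, Chapter 22). Scaling exploration by an estimated loss comes from Foster and Krishnamurthy. Our sampling and doubling arguments are related to those of Clarkson (1995) and Cohen et al. (2015). Proposition 2 adapts a random construction of Li et al. (2022). Our lower bounds combine independent blocks (Agarwal et al., 2012) with improvements hidden on few contexts (Foster and Rakhlin, 2020).

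## B Proofs for Section 3

### B.1 Basic Facts

Factoring $y-z=(\sqrt y-\sqrt z)(\sqrt y+\sqrt z)$, and likewise for $1-y$ and $1-z$, gives
$$(y-z)^2\le4\big(\omega(z)+|y-z|\big)H(y,z).\tag{3}$$
The inequality $(a+b)^2\le2a^2+2b^2$ gives
$$1-y\le2(1-z)+2H(y,z),\qquad\omega(y)\le2\omega(z)+2H(y,z).\tag{4}$$

We recall the standard proof of (1) for finite classes. For $r\in[0,1]$ with mean $z$, weighted AM–GM gives
$$\mathbb E\Big[\big(\tfrac yz\big)^{r/2}\big(\tfrac{1-y}{1-z}\big)^{(1-r)/2}\Big]\le1-\tfrac12H(y,z).$$
By Markov's inequality, a function with population error $t$ has empirical log loss at most that of $f^*$ with probability at most $e^{-nt/2}$. A union bound and integration over $t$ give $\beta=2\ln(e|\mathcal F|)$.

### B.2 Proof of Lemma 1

Drop $x$ from the notation, and write $g=f^*(x,\cdot)$ and $\hat g_j=\hat f_j(x,\cdot)$. Set
$$\theta_j=2^{-j},\qquad\xi=\frac{D\sum_{j\ge1}e_j}{\eta u},\qquad G_j=\max_{a\in B_j}\mathrm{Reg}(a),\qquad Y=e_0+\alpha+u\xi .$$
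We have $w_j\theta_j=\eta u$. If there is no abort, the last set $B_{j^*}$ has $\theta_{j^*}<\eta u$.

By (4), $u\le16(1-g(\bar a))+16e_0+1/T$. Since $\rho(1-\rho)\le\ell$, it follows that
$$u\rho\le16\big(\ell+\mathrm{Reg}(\bar a)+e_0\big)+\alpha .$$
It therefore suffices to bound each $w_jG_j$, and the new incumbent's regret, by $O(\eta u\rho+Y)$. Inequality (4) also gives
$$u=1\quad\text{or}\quad1-g(\bar a)\le u/4+2e_0.\tag{5}$$

**Uniform error on a rung.** For an active rung, let $z_j=\max_{B_j}|\hat g_j-g|$ and $m_j=\max_{B_j}\omega(g)$. The design is supported on $B_j$, and $De_j/w_j\le\xi\theta_j$. Definition 2 and (3) give
$$z_j^2\le\max\{\alpha^2,\ 4(m_j+z_j)\xi\theta_j\}.$$
Solving this quadratic inequality,
$$z_j\le\alpha+4\xi\theta_j+2\sqrt{m_j\xi\theta_j}.\tag{6}$$

Let $c=10^{-4}$.

**Case 1: $e_0\le cu$, $\alpha\le cu$ and $\xi\le c\rho$.**

By (5), either $u=1$ or $1-\rho\le u/2$. In both situations, $1-\rho\le u$ and $\ell\le2\rho(1-\rho)\le2\rho u$.

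Put $\delta_j=\theta_j\rho$ and $\zeta=u\xi+\alpha$, so that $\zeta\le2cu$ and $\zeta\le Y$. Since $m_j\le\ell+G_j$, inequality (6) gives
$$z_j\le\zeta+4c\delta_j+2\sqrt{2\zeta\delta_j}+2\sqrt{cG_j\delta_j}.$$
Using $2\sqrt{2\zeta\delta_j}\le16\zeta+\delta_j/8$, we obtain
$$i\le j\ \text{ and }\ G_j\le4\delta_i\quad\Longrightarrow\quad z_j\le17\zeta+\delta_i/4.\tag{7}$$

Call rung $j$ *accurate* if $z_j\le\delta_j/2$. Suppose $B_j$ contains an optimal action and rung $j$ is accurate. Then $|\hat\rho_j-\rho|\le z_j$, with three consequences.

- There is no abort, because $1-\hat\rho_j\le u+\theta_j$.
- The optimal action survives, because $(1-\theta_j)(\rho+z_j)\le\rho-z_j$.
- Every survivor has $g(a)\ge\rho-\delta_j-2z_j$, so $G_{j+1}\le4\delta_{j+1}$.

Since $G_1\le\rho=2\delta_1$, the bound $G_j\le4\delta_j$ holds as long as all earlier rungs are accurate.

Suppose there is a first inaccurate rung $i$. Then (7) gives $\delta_i<68\zeta$. The sets are nested, so $G_j\le4\delta_i\le272\zeta$ for all $j\ge i$. Applying (7) again gives $z_j\le34\zeta$ on those rungs. None of them aborts. This is immediate if $u=1$, and otherwise
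$$1-\hat\rho_j\le1-\rho+G_j+z_j\le u/2+306\zeta\le u .$$

Thus there is no abort, and every set satisfies $G_j\le4\delta_j+272\zeta$. Both $w_jG_j$ and $G_{j^*}$ are at most $4\eta u\rho+272Y$.

**Case 2: one of the three conditions fails.**

Then $u\rho\le Y/c$. By (5), we also have $1-g(\bar a)\le u+2e_0$.

If $\rho\le1/2$, then $1/2\le u+2e_0$, so $\rho\le2u\rho+4e_0\lesssim Y$. Every action has regret at most $\rho$, which proves the claim.

If $\rho>1/2$, then $u\lesssim Y$. After an abort, the new incumbent is $\bar a$, whose regret is at most $u+2e_0\lesssim Y$. It remains to control the sets.

Let $M_j=\max_{B_j}(1-g)$, which is at least both $m_j$ and $G_j$. If rung $j$ does not abort, every survivor satisfies $1-\hat g_j(a)\le u+2\theta_j$. By (6) and AM–GM, $z_j\le\alpha+M_j/4+8\xi\theta_j$. Hence
$$M_{j+1}\le M_j/4+u+\alpha+(2+8\xi)\theta_j .$$
Starting from $M_1\le1$, induction gives $M_j\le2(u+\alpha)+(8+32\xi)\theta_j$. Therefore $w_jM_j$ on every active rung, and $M_{j^*}$ if there is no abort, are at most
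$$2(u+\alpha)+(8+32\xi)\eta u\lesssim Y.\qquad\blacksquare$$

### B.3 Proof of Theorem 1

There are $O(\log T)$ phases, with $J+1$ calls each. For the analysis, let the last phase run to completion. Since $n\le T$, we have $\eta_0/T\le\eta\le\eta_0$. Together with $u\ge1/T$, this shows that Lemma 1 applies.

**Tuning.** Fix phase $k$, and condition on the history through its step 1. Define
$$\nu=Z/n,\quad\bar\ell=L_T/T,\quad R=\mathbb E_x\mathrm{Reg}(\pi_k(x)\mid x),\quad\bar e=\mathbb E_xe_0,\quad\hat\ell=\mathbb E_x\,\omega(\hat f_0(x,\pi_k(x))).$$
By (4), and because $\omega$ is 1-Lipschitz,
$$\hat\ell\le2(\bar\ell+R+\bar e),\qquad\bar\ell\le R+2\hat\ell+2\bar e.\tag{8}$$

The variable $S$ is a sum of $n$ independent variables $X_i\in[0,1]$ with mean $\hat\ell$. As $X_i$ is independent of $S-X_i$,
$$n\hat\ell\;\mathbb E\frac1{1+S}\le\mathbb E\sum_i\frac{X_i}{1+S-X_i}\le1 .$$
Jensen's inequality and $Z\ge1$ then give
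$$\mathbb E[\eta\hat\ell]\le\eta_0\sqrt{\nu\hat\ell},\qquad\mathbb E[\nu/\eta]\le\eta_0^{-1}\big(\nu+\sqrt{\nu\hat\ell}\big).\tag{9}$$

**Contraction.** Let $Q_k$ be the average of (2) over $x$. Each rung uses a policy that is fixed before the rung starts. So, given the history through step 2, (1) bounds the expectation of $D\sum_{j\ge1}\mathbb E_xe_j$ by $\nu$.

By (8), $\eta(\bar\ell+R)\le2\eta\hat\ell+2\eta_0(R+\bar e)$. Combining this with (9) and $\eta_0=1/(16C_0)$,
$$\mathbb E\,Q_k\le\frac R8+O\Big(\sqrt{\nu\hat\ell}+\nu+\bar e+\alpha\Big)\le\frac R4+O\Big(\sqrt{\nu\bar\ell}+\nu+\bar e+\alpha\Big).$$
The second step uses (8) and AM–GM.

Now remove the conditioning, noting that $\mathbb E\bar e\le\nu$. Let $r_k=\mathbb ER$, let $\nu_k=Z/2^{k-1}$, and let $\psi_k=\sqrt{\nu_k\bar\ell}+\nu_k+\alpha$. Lemma 1 gives
$$r_{k+1}\le\mathbb E\,Q_k\le r_k/4+C\psi_k$$
for an absolute constant $C\ge1$. Since $r_1\le1\le\psi_1$ and $\psi_k\le2\psi_{k+1}$, induction yields $r_k\le4C\psi_k$.

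**Summation.** By Lemma 1, each round of phase $k$ has expected regret at most $r_k+\mathbb EQ_k\lesssim\psi_k$. If round $t$ lies in phase $k$, then $t\le(J+2)2^k$, so $\nu_k\lesssim ZJ/t$. Summing over $t$,
$$\mathrm{Regret}(T)\lesssim\sqrt{ZJL_T}+ZJ\log T+T\alpha .$$
Finally, $ZJ\lesssim s\beta\log^2T$. ∎

### B.4 The Running Examples

**Generalized linear rewards.** Let $\mathcal G=\{a\mapsto\sigma(\langle\theta,\phi(a)\rangle):\theta\in\Theta\}$. Given a star of size $m$ with witness parameters $\theta_i,\theta_i'$, set
$$N_{ij}=\frac{\langle\theta_i-\theta_i',\phi(a_j)\rangle}{\langle\theta_i-\theta_i',\phi(a_i)\rangle}.$$
This matrix has unit diagonal, rank at most $d$, and squared row norms at most $1+\kappa^2$. Thus $m^2=(\operatorname{tr}N)^2\le d\|N\|_F^2\le dm(1+\kappa^2)$.

**Smoothed regret.** Append $K=\lceil h^{-1}\ln T\rceil$ independent draws from $\mu$ to each context, and use them as $K$ unstructured actions. Let $\rho_h(x)$ be the smoothed benchmark, and let $\rho'(x)$ be the expected reward of the best draw. Rejection sampling extracts a sample of the benchmark distribution from the draws with probability at least $1-1/T$. Hence $\rho'\ge\rho_h-1/T$.

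Put $U=T\,\mathbb E(\rho'-\rho_h)_+$. Since $\omega$ is concave and 1-Lipschitz, the new problem has $L_T\le T\,\mathbb E\,\omega(\rho_h)+U+1$. The smoothed regret is at most the new problem's regret, minus $U$, plus one. By AM–GM, the term $-U$ absorbs the contribution of $U$ to the bound of Theorem 1.

### B.5 Proof of Proposition 1

(a) Let contexts be uniform on $[N]$, where $N=\lceil\sqrt{T/(Q+1)}\rceil$. For $a\in\{1,2\}$ and $0\le i\le N$, define $f^{a,i}$ as follows. Action $a$ pays one everywhere. The other action pays one at context $i$ and zero elsewhere.

Some epoch has length at least $T/(Q+1)$. If it is the first epoch, then one of $f^{1,0}$ and $f^{2,0}$ causes regret at least half its length.

Otherwise, consider how that epoch responds to the prediction $(1,1)$. Some action $a'$ receives probability at least $1/2$ on a set $I$ of at least $N/2$ contexts. Take $f^*=f^{a,0}$ with $a\ne a'$. Whenever the oracle's data contain no play of $a'$ at some $i\in I$, let it return such an $f^{a,i}$. This function fits the data perfectly.

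Either the learner has already paid regret $|I|\ge N/2$, or the long epoch has expected regret at least $T/(2N(Q+1))$. Both quantities are at least $\frac14\sqrt{T/(Q+1)}$.

(b) Let $0=t_0\le t_1\le\dots\le t_{Q+1}=T$ be the epoch boundaries. Some $i$ satisfies $(t_{i+1}+1)/(t_i+1)\ge T^{1/(Q+1)}$. Give one context probability $q=1/(2(t_i+1))$. At this context, a uniformly chosen action pays one and the other pays zero. Elsewhere both pay one.

With probability at least $1/2$, this context is unseen at time $t_i$. The expected regret is therefore at least $q(t_{i+1}-t_i)/4$. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 2

If $s_\alpha=0$, then $|h|\le\alpha$ everywhere, and any distribution works. Otherwise, call $a$ *exposed* under $p$ if some $h_a\in\mathcal G-\mathcal G$ satisfies $h_a(a)^2>\max\{\alpha^2,Dp(h_a^2)\}$. We claim that every $p$ satisfies
$$p(\text{exposed actions})<4s/D.\tag{10}$$

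Let the exposed mass be $q>0$. Draw $m=\lfloor Dq/2\rfloor+1$ independent actions from $p$, conditioned on being exposed. Then
$$\mathbb E\Big[\sum_{j\ne i}h_{a_i}(a_j)^2\,\Big|\,a_i\Big]\le\frac{m-1}q\,p(h_{a_i}^2)<\frac12h_{a_i}(a_i)^2 .$$
By Markov's inequality, each index $i$ has $\sum_{j\ne i}h_{a_i}(a_j)^2<h_{a_i}(a_i)^2$ with probability at least $1/2$. So some outcome has at least $m/2$ such indices. Their actions are distinct and form an $\alpha$-star. Hence $s\ge m/2>Dq/4$, which proves (10).

**Existence.** Take $D=4s$. Let $C_a\subseteq\Delta(B)$ be the set of distributions under which $a$ is not exposed. This set is closed, being cut out by closed half-spaces. By (10), every $p$ belongs to $C_a$ for some $a$ in its support.

The Knaster–Kuratowski–Mazurkiewicz lemma states that closed subsets of a simplex with this covering property have a common point. That point is a $(4s,\alpha)$-design.

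**Construction.** Take $D=16s$, and start with unit weights. In each pass, let $p$ be the normalized weight vector, and double the weights of the exposed actions. By (10), the total weight after $N$ passes is at most $|B|(5/4)^N$. For $N=\lceil9\ln|B|\rceil+1$, this is less than $2^{N/2}$.

Each action is therefore unexposed in at least half of the passes. The average of the $N$ distributions is a $(2D,\alpha)$-design. ∎

### C.2 Proof of Theorem 3

**Balanced stars.** Take an $\alpha$-star of size $m$, and put $\chi_i=h_i/h_i(a_i)$. Each row of the matrix $(\chi_i(a_j)^2)$ sums to less than two. So the set $I$ of columns with sum at most four has size at least $m/2$. With $B=\{a_i:i\in I\}$,
$$\frac1{|I|}\sum_{i\in I}\chi_i(a)^2\le\frac8m\quad\text{for all }a\in B.\tag{11}$$

**Lower bound.** Fix $0<t<\bar s_\varepsilon$, and put $\alpha=\sqrt{t\varepsilon}$. The definition of $\bar s_\varepsilon$ forces $m=s_\alpha>t$. For each $p\in\Delta(B)$, (11) provides $i\in I$ with $p(\chi_i^2)\le8/m$. Then
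$$\mathrm{Cov}_\varepsilon(p,a_i)\ge(\varepsilon/\alpha^2+8/m)^{-1}\ge t/9 .$$
Let $t$ increase to $\bar s_\varepsilon$.

**Upper bounds.** Theorem 2 gives $\mathcal V^*_\varepsilon(\mathcal G,B)\le\max\{\alpha^2/\varepsilon,4s_\alpha\}$ for every $\alpha$ and $B$. The limit follows from $|\gamma\,\mathsf{doec}_{\gamma,\varepsilon}-\mathcal V^*_\varepsilon|\le\gamma$.

For general $\gamma$, fix $\hat g$ and set
$$\hat R(a)=\max_B\hat g-\hat g(a),\qquad\tau=4\bar s_\varepsilon/\gamma,\qquad N=\max\{1,\lceil\log_2(1/\tau)\rceil\}.$$
For $j\in[N]$, let $p_j$ attain $\mathcal V^*_\varepsilon$ on $A_j=\{a\in B:\hat R(a)\le2^{j+1}\tau\}$. Note that $A_N=B$. Let $p$ give weight $2^{-j}$ to $p_j$, and the remaining weight to a greedy action. Then $p(\hat R)\le2N\tau$.

If $j$ is the first index with $a\in A_j$, then $\mathrm{Cov}_\varepsilon(p,a)/\gamma\le2^j\tau\le\hat R(a)+2\tau$. The DOEC objective is therefore at most $2(N+1)\tau$. ∎

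### C.3 Proof of Proposition 2

For $0<t<\bar s_\varepsilon$, there is a $\sqrt{t\varepsilon}$-star of size $N=\lfloor t\rfloor$, as above. Each of its points contributes at least $1/3$ to the sum that defines $\mathsf{SEC}_\varepsilon$. This proves the first claim.

For the separation, let $\mathcal A=[K]$ and $g_0=0$. For $i\in[K]$, let $g_i(a)$ be zero for $a<i$, one for $a=i$, and an independent fair bit for $a>i$. The sequence $1,\dots,K$ gives $\mathsf{SEC}_\varepsilon\ge K/(K\varepsilon+1)$.

Consider a star of size $2m$, with lower half $S_1$ and upper half $S_2$. Each witness pair disagrees at exactly one point of the star. View the $m$ pairs belonging to $S_1$ as edges of a graph on the functions. These edges flip distinct coordinates. So the graph is a forest, and distinct vertices in a component differ on $S_1$.

At most one vertex per component vanishes on $S_1$. Every other vertex has independent fair bits on $S_2$. Given the values on $S_1$, all edges agree on $S_2$ with probability $2^{-m^2}$.

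There are at most $(K+1)^{4m}$ choices of points and pairs. Hence some realization has no star of size $2m$ once $m>4\log_2(K+1)$. ∎

## D Proofs for Section 5

Write $\mathrm{kl}$ for the divergence between Bernoulli distributions. Write $\mathbb E_\pi$ for expectation over a context and an action drawn from the policy $\pi$.

**Lemma 2.** Let $f_0$ be an instance, with regret function $\mathrm{Reg}_0$. Let $(f_\theta)_{\theta\in\Theta}$ be finitely many alternatives, and let $G>0$. Suppose $\varphi_\theta\ge0$ is a pointwise lower bound on the regret function of $f_\theta$, with $\mathbb E_x\max_a\varphi_\theta\le G$. Suppose also that, for uniform $\theta$ and every $\pi$,
$$\mathbb E_\theta\mathbb E_\pi\varphi_\theta\ge\frac G2,\qquad\mathbb E_\theta\mathbb E_\pi\mathrm{kl}(f_0,f_\theta)\le\frac b{16T}\Big(1+\frac{\mathbb E_\pi\mathrm{Reg}_0}G\Big).$$
Append a uniform block index in $[b]$ to the context. Let $\mathcal F$ consist of the $(|\Theta|+1)^b$ functions that use $f_0$ or an alternative in each block. Then every algorithm has regret at least $TG/8$ on some member of $\mathcal F$.

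*Proof.* Independently in each block, use $f_0$ with probability $1/2$, and a uniform alternative otherwise. Fix a block, and condition on the choices in the others. Let $\pi_t$ be the learner's policy on this block at time $t$. Let $r$ be the time average of the expectation of $\mathbb E_{\pi_t}\mathrm{Reg}_0$ when the block uses $f_0$.

If $r\ge G$, the block contributes at least $TG/(2b)$ to the Bayesian regret.

Otherwise, the chain rule bounds the average divergence between the laws of the history under $f_0$ and $f_\theta$ by $(1+r/G)/16\le1/8$. By Pinsker's inequality, the average total variation distance is at most $1/4$. Since $\mathbb E_{\pi_t}\varphi_\theta\in[0,G]$, its average under the alternatives is at least $G/2-G/4$. The block then contributes at least $TG/(8b)$. Summing over the blocks proves the lemma. ∎

### D.1 Proof of Theorem 4(a)

Let $\Lambda=24\ln(2eT)$ and $\epsilon=\sqrt{Kb/(16\Lambda L_T)}\le1/4$. Define
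$$\tau(x)=\epsilon\,\ell(x)\mathbf 1\{\ell(x)\ge1/T\},\qquad G=\mathbb E\,\tau(x).$$
Since $L_T\ge2$, we have $\epsilon L_T/(2T)\le G\le\epsilon L_T/T$.

**The alternatives.** Contexts with $\tau(x)=0$ are left unchanged, and there $\varphi=0$. At any other context, let $\Gamma_a$ be the gap of action $a$ under $f_0$. Let $\delta_a=2^{k_a}\tau$, where $k_a\ge0$ is the largest integer with $\delta_a\le\min\{\Gamma_a+\tau,\ell/2\}$.

Let $N$ be the largest power of two not exceeding $1/\epsilon$, so that $2^{k_a}$ divides $N$. Append a uniform tag $y\in\mathbb Z_N$ to the context. The alternative indexed by $(a,z)\in[K]\times\mathbb Z_N$ raises the mean of action $a$ to $\rho+\delta_a$ on the cell $\{y\equiv z\bmod2^{k_a}\}$. This changes $\ell(x)$ by at most $\ell(x)/2$.

Let $\varphi_{a,z}$ equal $\delta_a$ on this cell for actions other than $a$, and zero otherwise. Then $\mathbb E\max\varphi_{a,z}=G$. At each context and action, the average of $\varphi_{a,z}$ over $(a,z)$ is $(1-1/K)\tau\ge\tau/2$.

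**The divergence.** Put $p=\rho-\Gamma_a$ and $q=\rho+\delta_a$. Then $q-p\le2(\Gamma_a+\tau)$, $q(1-q)\ge\ell/4$, and $1-q\ge1/(2T)$. By the maximality of $k_a$, one of two cases holds.

- If $2\delta_a>\Gamma_a+\tau$, then $q-p\le3\delta_a$, so
$$\mathrm{kl}(p,q)\le\frac{(q-p)^2}{q(1-q)}\le\frac{24\,\delta_a(\Gamma_a+\tau)}\ell .$$
- If $\delta_a>\ell/4$, then
$$\mathrm{kl}(p,q)=\int_p^q\frac{t-p}{t(1-t)}\,dt\le(q-p)\ln\frac e{1-q}\le\frac{8\ln(2eT)\,\delta_a(\Gamma_a+\tau)}\ell .$$

In both cases, $\mathrm{kl}(p,q)\le\Lambda\delta_a(\Gamma_a+\tau)/\ell$. A random alternative changes action $a$ at a given tagged context with probability $\tau/(K\delta_a)$. Hence
$$\mathbb E_\theta\mathbb E_\pi\mathrm{kl}(f_0,f_\theta)\le\frac{\Lambda\epsilon}K\big(G+\mathbb E_\pi\mathrm{Reg}_0\big).$$
Since $\Lambda\epsilon G/K\le b/(16T)$, Lemma 2 gives regret at least $\epsilon L_T/16\gtrsim\sqrt{KbL_T/\log T}$. The class has size $(KN+1)^b$, and $K\le T$, so $\log|\mathcal F|\lesssim b\log T$. ∎

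### D.2 Proof of Theorem 4(b)

Let $m=\lfloor\bar s/2\rfloor\ge32$ and $\alpha=\sqrt{mb/T}$. The definition of $\bar s$ forces $s_\alpha>m$. In particular, $\alpha<1$ and $m<T$. Take an $\alpha$-star of size $m$, and let $I$, $B$ and $\chi_i$ be as in (11).

Use a single context, available actions $B$, and $G=\alpha/27$. For $i\in I$, set
$$f_0=\tfrac12,\qquad f_i=\tfrac12+G\chi_i,\qquad\varphi_i=G(1-|\chi_i|).$$
Convexity and symmetry imply that $\frac12+th/2\in\mathcal G$ for all $h\in\mathcal G-\mathcal G$ and $|t|\le1$. So $f_0$ and every $f_i$ belong to $\mathcal G$.

On $B$ we have $|\chi_i|\le1=\chi_i(a_i)$. Thus $\varphi_i\in[0,G]$, and it is a lower bound on the regret under $f_i$. By (11), at every action of $B$,
$$\mathbb E_i\varphi_i\ge G\big(1-\sqrt{8/m}\big)\ge\frac G2,\qquad\mathbb E_i\,\mathrm{kl}(f_0,f_i)\le\frac{16}3G^2\cdot\frac8m\le\frac b{16T}.$$
Lemma 2 gives regret at least $TG/8\gtrsim\sqrt{\bar s\,bT}$, on a class of size at most $(T+1)^b$. ∎
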